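# SHARP LIMITS ON LEARNING THE PSEUDO-TRUE DENSITY IN MISSPECIFIED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given an independent and identically distributed sample from a density at finite Kullback–Leibler divergence $\delta_1$ from a model, we ask how closely the Kullback–Leibler minimizers can be located. Under the prior conditions of De Blasi and Walker (2013), the posterior concentrates within any Hellinger distance exceeding $\{2(1-e^{-\delta_1})\}^{1/2}$ of each minimizer. In the worst case over models, no prior and no estimator with values in the model achieves a smaller radius, even if every truth has a minimizer. In particular, the radius zero asserted in their Corollary 1 is unattainable in general. For a closed family with uniformly bounded log-densities, every closed submodel has a consistent posterior if and only if the family is compact, and a consistent estimator if and only if it is $\sigma$-compact.

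*Key words and phrases:* Consistency, Hellinger distance, lower bound, misspecified model, pseudo-true density.

## 1. Introduction

Suppose that the observations are independent with density $f_0$, and that the model $\mathcal F$ lies at finite Kullback–Leibler divergence $\delta_1$ from $f_0$. The posterior is expected to settle on the set $\mathcal F_1$ of pseudo-true densities, the members of $\mathcal F$ at which $\delta_1$ is attained. De Blasi and Walker (2013), henceforth DW, proposed a result of this kind with conditions on the prior and none on the shape of the model. Extending Walker (2004), they require prior mass near the minimal divergence, and summability of all positive powers of the prior probabilities of a covering. Their Corollary 1 asserts that the posterior then accumulates in every Hellinger neighborhood of $\mathcal F_1$, provided this set is non-empty. They propose as a further goal the identification of models in which $\mathcal F_1$ is non-empty for every $f_0$.

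We determine how much can be true at this level of generality. The answer is the radius
$$r(\delta_1)=\{2(1-e^{-\delta_1})\}^{1/2}.$$
The conditions of DW give concentration within any Hellinger distance larger than $r(\delta_1)$ of each pseudo-true density. For $\delta_1=0$ this is ordinary consistency. For every smaller distance we construct a model in which all procedures with values in the model fail, Bayesian or not. In that model every truth has a pseudo-true density, and the failure occurs on a known line segment of truths along which it is unique. Thus Corollary 1 of DW is false. It cannot be repaired by stronger conditions on the prior, nor by assuming that $\mathcal F_1$ is always non-empty.

DW check their conditions on a large family in order to cover its truncations at once. This leads us to ask which families permit consistency on all their closed submodels. For closed families with uniformly bounded log-densities we give a complete answer. Posteriors from fixed priors succeed exactly when the family is compact, and general estimators succeed exactly when it is $\sigma$-compact. The infinite-dimensional exponential family studied by DW therefore has a closed submodel whose pseudo-true density cannot be consistently estimated.

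Earlier positive results use compactness, convexity, or conditions that separate the minimizers from the rest of the model; see Berk (1966), Kleijn and van der Vaart (2006), Ramamoorthi, Sriram, and Martin (2015) and, for mixtures of e-variables, Flynn, Larsson, and Ramdas (2027). The closest negative results are those of Grünwald and Langford (2007), Grünwald and van Ommen (2017), and Appendix B of Ramamoorthi, Sriram, and Martin (2015). Each exhibits the failure of particular priors. For Fréchet means, Hundrieser, Eltzner, and Huckemann (2024) bound the error of all estimators from below, but in the minimax sense, where the unfavorable distribution may change with the sample size. In our bounds the truth stays fixed as the sample grows.

Several of our tools are classical. The use of Baire's theory against consistency goes back to Le Cam and Schwartz (1960). Deciding whether a parameter is rational was studied by Cover (1973) and Dembo and Peres (1994). The tree in the proof of Theorem 3 is modeled on Hurewicz's theorem (Kechris (1995, Theorem 7.10)), and our estimator uses a slowly vanishing tolerance, as do those of Blanchard and Jaffe (2022). To our knowledge, the sharp radius and the two characterizations are new.

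Section 2 contains definitions and four lemmas, whose proofs are in the Appendix. Section 3 states and proves the theorems. Section 4 gives two examples, the first an elementary counterexample to Corollary 1 of DW, and Section 5 discusses the scope of the results.

## 2. Notation and Preliminary Results

Let $\Omega$ be the set of densities on a separable metric space $\mathbb X$ with respect to a $\sigma$-finite measure $\mu$, and let $\mathbb N=\{1,2,\dots\}$. We write
$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad D(f,g)=\int f\log\frac fg,\qquad d_\alpha(f,g)=\frac1\alpha\Big(1-\int f^{1-\alpha}g^\alpha\Big),$$
and $H(A,f)=\inf_{g\in A}H(g,f)$. The divergence $d_\alpha$ increases to $D$ as $\alpha\downarrow0$. Lemma 1 of DW states that
$$\alpha\,|d_\alpha(f_0,f)-d_\alpha(f_0,g)|\le H(f,g)^{2\alpha},\qquad 0<\alpha\le 1/2. \tag{2.1}$$

A *model* is a non-empty Hellinger-closed set $\mathcal F\subseteq\Omega$. A *truth* is any $f_0\in\Omega$ for which $\delta_1=\inf_{f\in\mathcal F}D(f_0,f)$ is finite, and $\mathcal F_1=\{f\in\mathcal F:D(f_0,f)=\delta_1\}$. For a prior $\Pi$ on $\mathcal F$, let $\Pi_n$ be the posterior given $X_1,\dots,X_n$, drawn independently from $f_0$. The prior conditions are
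$$\Pi\{f:D(f_0,f)\le\delta_1+\eta\}>0\quad\text{for all }\eta>0, \tag{2.2}$$
and that, for all $\alpha\in(0,1)$ and $\epsilon>0$, the model is covered by Borel sets $B_j$ of Hellinger diameter at most $\epsilon$ with
$$\sum_{j\ge1}\Pi(B_j)^\alpha<\infty. \tag{2.3}$$
Conditions (3.5) and (3.10) of DW imply these. The first lemma is essentially their Theorem 1, which our counterexamples do not affect.

**Lemma 1** (DW). *Under (2.2) and (2.3), $\Pi_n\{f:d_\alpha(f_0,f)>\delta_1+\eta\}\to0$ almost surely, for all $\alpha\in(0,1/2)$ and $\eta>0$.*

A *procedure* is a sequence of Markov kernels $Q_n$ from $\mathbb X^n$ to $\mathcal F$. This includes estimators, posteriors, tempered posteriors, and posteriors from data-dependent priors. Put
$$\mathrm{err}_n(f_0,\epsilon)=\mathbb E_{f_0}\,Q_n\{f:H(\mathcal F_1,f)>\epsilon\}.$$
The procedure is *consistent* if $\mathrm{err}_n(f_0,\epsilon)\to0$ for every $\epsilon>0$ and every truth with $\mathcal F_1\ne\emptyset$. For a fixed Borel set $B$, the map $f_0\mapsto\mathbb E_{f_0}Q_n(B)$ is continuous in $L^1(\mu)$.

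A model is *bounded* if $\mu$ is a probability measure and, for some $M>0$, all its members satisfy $|\log f|\le M$. In that case $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, Var and Cov refer to $L^2(\mu)$. On a bounded model, $H(f,g)$ and $\|\log f-\log g\|$ agree up to constant factors. The map $f\mapsto\int f_0\log f$ is continuous by dominated convergence, and $\mathcal F_1$ is its set of maximizers.

Every bounded model has a prior that satisfies (2.2) for all truths, as well as (2.3). Indeed, put mass $2^{-j}$ on the $j$th term $g_j$ of a dense sequence. If $B_j$ consists of the densities within $\epsilon/2$ of $g_j$ and of no earlier term, then $\Pi(B_j)\le2^{1-j}$.

The next lemma describes weak limits of log-densities.

**Lemma 2.** *Let $\mathcal G$ be a bounded model, $U=\{\log f:f\in\mathcal G\}$, and $K$ the weak closure of $U$ in $L^2(\mu)$, which is compact and metrizable. Put $\psi(v)=1-\int e^v$. Then $\psi$ is nonnegative and weakly upper semicontinuous on $K$, and $|\psi(v)-\psi(w)|\le e^M\|v-w\|$. Moreover $U=\{v\in K:\psi(v)=0\}$, and the weak and norm topologies agree on $U$.*

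We also need to prescribe infinitely many expected log-likelihood ratios by one small change of the truth.

**Lemma 3.** *Let $\mu$ be a probability measure and $p$ a bounded density with $p\ge2\eta>0$. For $i\ge1$ let $\gamma_i>0$ and $\kappa_i=2^{-i}\eta\gamma_i/(16M)$. Suppose that functions $\xi_i$, with $|\xi_i|\le2M$, satisfy*
$$\operatorname{Var}(\xi_i)\ge\gamma_i,\qquad|\operatorname{Cov}(\xi_i,\xi_j)|\le2^{-i-j}\min(\gamma_i,\gamma_j)\ \ (j<i),\qquad|\langle p,\xi_i\rangle|\le\kappa_i. \tag{2.4}$$
*Then there are functions $\zeta_i$ with $\int\zeta_i=0$, $\|\zeta_i\|_\infty\le8M/\gamma_i$ and $\langle\zeta_i,\xi_j\rangle=1\{i=j\}$. For each $z\in[0,1]^{\mathbb N}$,*
$$p^z=p-\sum_{i\ge1}\big(\langle p,\xi_i\rangle+\kappa_iz_i\big)\zeta_i$$
*is a density with $\|p^z-p\|_\infty\le\eta$ and $\langle p^z,\xi_i\rangle=-\kappa_iz_i$ for all $i$.*

The last lemma contains the descriptive set theory that we use.

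**Lemma 4.** *(i) For every Borel map $\varphi:[0,1]\to\mathbb N$ there are a closed set $Z\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:Z\to[0,1]$ such that $\varphi(\pi(\sigma))=\sigma_1$.*

*(ii) There is a Borel map $\varphi:[0,1]\to\{2,3,\dots\}$ such that, for any continuous functions $q_{n,j}\ge0$ on $[0,1]$ with $\sum_jq_{n,j}\le1$,*
$$\inf_t\,\liminf_n\,q_{n,\varphi(t)}(t)=0 .$$

## 3. Main Results

We begin with the sharp radius. The upper bound does not require the model to be bounded.

**Theorem 1.** *(i) Suppose that (2.2) and (2.3) hold, and let $\epsilon>r(\delta_1)$. There is a set of Hellinger diameter at most $\epsilon$ that contains $\mathcal F_1$ and whose posterior probability tends to one almost surely.*

*(ii) Let $\delta>0$ and $0<\epsilon<r(\delta)$. There are a bounded model $\mathcal F$ on $[0,1]$ and a line segment $\{p_t:0\le t\le1\}$ of densities such that*

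*(a) $\mathcal F_1$ is non-empty for every truth $f_0\in\Omega$;*

*(b) for each $f_0=p_t$, the set $\mathcal F_1$ is a single density and $\delta_1=\delta$;*

*(c) every procedure has $\limsup_n\mathrm{err}_n(p_t,\epsilon)\ge1/2$ for some $t$.*

**Proof of (i).** Let $b>\delta_1$ and $\alpha\in(0,1/2)$. The set $\{f\in\mathcal F:d_\alpha(f_0,f)\le b\}$ contains $\mathcal F_1$, and its posterior probability tends to one by Lemma 1. We bound its diameter.

Take two members $f,g$, let $X\sim f_0$, and put $A=(f/f_0)^\alpha(X)$ and $B=(g/f_0)^\alpha(X)$. Then $\mathbb EA\ge1-\alpha b$. The inequality $y^{2\alpha}-1\le2\alpha y$, applied to $y=(f/f_0)^{1/2}$, gives $\mathbb E(A-1)_+^2\le4\alpha^2$. Hence
$$\mathbb E(1-A)_+^2\le\mathbb E(1-A)_+=\mathbb E(1-A)+\mathbb E(A-1)_+\le\alpha(b+2).$$
The same bounds hold for $B$. Since
$$AB\ge A+B-1-(A-1)_+(1-B)_+-(1-A)_+(B-1)_+,$$
the Jensen and Cauchy–Schwarz inequalities yield
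$$\int\sqrt{fg}\ \ge\ (\mathbb EAB)^{1/(2\alpha)}\ \ge\ \big\{1-2\alpha b-4\alpha^{3/2}(b+2)^{1/2}\big\}_+^{1/(2\alpha)}.$$
The right side tends to $e^{-b}$ as $\alpha\downarrow0$, and $H^2(f,g)=2-2\int\sqrt{fg}$. It suffices to take $b$ close to $\delta_1$ and then $\alpha$ small. ∎

**Proof of (ii).** *Step 1: an exponential family.* Index the Rademacher functions $R_i$ on $[0,1]$ by the disjoint union of $\{*\}$, $J=\{0\}\cup\mathbb N^2$, and $\mathbb N$. Accordingly, write a summable coefficient vector as $\theta=(s,a,b)\in\mathbb R\times\ell^1(J)\times\ell^1(\mathbb N)$, and denote unit vectors by $e_i$. Let $\lambda(x)=\log\cosh x$, and let $\Lambda$ of a vector be the sum of $\lambda$ over its coordinates. By independence of the $R_i$,
$$f_\theta=\exp\Big\{\sum_i\theta_iR_i-\Lambda(\theta)\Big\}$$
is a density, and
$$\int\sqrt{f_\theta f_{\theta'}}=\prod_i\exp\Big\{\lambda\Big(\frac{\theta_i+\theta_i'}2\Big)-\frac{\lambda(\theta_i)+\lambda(\theta_i')}2\Big\}. \tag{3.1}$$
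Each factor is at most one. On $\ell^1$-bounded sets, $\log f_\theta$ is uniformly bounded, $\Lambda$ is $\ell^2$-continuous, and (3.1) makes $H$ equivalent to the $\ell^2$ distance. The segment of truths is $p_t=f_{(t,0,0)}=1+R_*\tanh t$.

*Step 2: the model.* Because $\epsilon<r(\delta)$, we can choose $0<\eta<c$, and then $\tau>0$, so that
$$2\big(1-e^{\lambda(\eta)-\lambda(c-\eta)}\big)>\epsilon^2,\qquad\lambda(c)+\sum_{j\ge1}\lambda(\tau2^{-j})=\delta. \tag{3.2}$$
Apply Lemma 4(i) with $\varphi=1$ on the rationals and $\varphi=2$ on the irrationals. Define
$$a(\sigma)=(-1)^{\sigma_1}c\,e_0+\tau\sum_{j\ge1}2^{-j}e_{(j,\sigma_j)},\qquad A=\{(\pi(\sigma),a(\sigma)):\sigma\in Z\}.$$
Let $C$ be the closure of $A$ under coordinatewise convergence. It is $\ell^1$-bounded, and compact in that topology. We claim that
$$\Lambda(a)\le\delta\ \text{ for all }(s,a)\in C,\ \text{ with equality exactly on }A. \tag{3.3}$$
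To see this, let $(\pi(\sigma^n),a(\sigma^n))\to(s,a)$, and pass to a subsequence along which each $\sigma^n_j$ has a limit $\sigma_j\in\mathbb N\cup\{\infty\}$. Then $\Lambda(a)=\lambda(c)+\sum_{j:\sigma_j<\infty}\lambda(\tau2^{-j})$. Equality with $\delta$ forces all $\sigma_j$ to be finite. In that case $\sigma\in Z$ and $(s,a)=(\pi(\sigma),a(\sigma))$, which proves (3.3).

We now add points whose purpose is to secure (a). For $k\ge1$, put $\eta_k=\eta/k$ and
$$C_k=\{(s,a+a'):(s,a)\in C,\ \|a'\|_{\ell^1}\le\eta_k,\ \Lambda(a+a')\le\delta+\eta_k^2\}.$$
By Fatou's lemma, $\Lambda$ is lower semicontinuous under coordinatewise convergence. So $C_k$ is compact, and the solution $y_k(a)\ge0$ of
$$\lambda(y_k(a))=\delta+\eta_k^2-\Lambda(a)$$
is upper semicontinuous on $C_k$. All the $y_k$ are bounded by one constant $\bar y$. Set
$$\Theta_0=A\times\{0\},\qquad\Theta_k=\{(s,a,\pm y_k(a)e_k):(s,a)\in C_k\},\qquad\mathcal F=\Big\{f_\theta:\theta\in\bigcup_{k\ge0}\Theta_k\Big\}.$$
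The parameter set is $\ell^1$-bounded. With $\eta_0=0$, we have $\Lambda(a)+\Lambda(b)=\delta+\eta_k^2$ on $\Theta_k$.

To show that $\mathcal F$ is closed, it suffices to show that the parameter set is closed in $\ell^2$. Let $\theta^n\in\Theta_{k_n}$ converge in $\ell^2$ to $\theta=(s,a,b)$. If $k_n=k$ infinitely often, then $\theta\in\Theta_k$, by continuity of $\Lambda$ together with compactness of $C_k$, or (3.3) when $k=0$. If $k_n\to\infty$, then $b=0$, $(s,a)\in C$ and $\Lambda(a)=\lim(\delta+\eta_{k_n}^2)=\delta$. So $\theta\in\Theta_0$ by (3.3).

*Step 3: proof of (a).* Given $f_0$, let $m_i=\int f_0R_i$. Then $|m_i|\le1$, and $(m_i)$ vanishes at infinity by the Riemann–Lebesgue lemma. Thus
$$\Phi(s,a)=m_*s-\lambda(s)+\sum_{i\in J}m_ia_i-\delta$$
is continuous under coordinatewise convergence on $\ell^1$-bounded sets. Let $V=\max_C\Phi$. On $\Theta_0$ we have $\int f_0\log f_\theta=\Phi(s,a)\le V$. On $\Theta_k$, $k\ge1$, the supremum of $\int f_0\log f_\theta$ is attained, by upper semicontinuity, and equals
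$$V_k=\max_{C_k}\{\Phi(s,a)-\eta_k^2+|m_k|y_k(a)\}\le V+\eta_k+|m_k|\bar y .$$
Hence $\limsup_kV_k\le V$. If some $V_k$ exceeds $V$, there is a largest $V_k$, and it gives a maximizer over $\mathcal F$.

Suppose instead that $V_k\le V$ for all $k$. It is enough to find a point of $A$ at which $\Phi=V$. Let $(s,a)\in C$ attain $V$. If $m_i=0$ for all $i\in J$, the point of $A$ with first coordinate $s$ also attains $V$. Otherwise, fix $i\in J$ with $m_i\ne0$. If $\Lambda(a)<\delta$, then $(s,a+\eta_k\operatorname{sign}(m_i)e_i)\in C_k$ for large $k$, and so
$$V_k\ge V+\eta_k|m_i|-\eta_k^2>V$$
for large $k$, a contradiction. Thus $\Lambda(a)=\delta$, and $(s,a)\in A$ by (3.3).

*Step 4: proofs of (b) and (c).* For $\theta=(s,a,b)\in\Theta_k$,
$$D(p_t,f_\theta)=D(p_t,p_s)+\delta+\eta_k^2 .$$
The minimum is $\delta$, and it is attained only at the point of $\Theta_0$ with $s=t$. This proves (b). The minimizer has $a_0=-c$ when $t$ is rational and $a_0=c$ when $t$ is irrational.

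Every member of $\mathcal F$ has $a_0$ within $\eta$ of $c$ or of $-c$. By (3.1) and (3.2), a member whose $a_0$ has the wrong sign is at distance greater than $\epsilon$ from the minimizer. Let $q_n(t)=\mathbb E_{p_t}Q_n\{a_0>0\}$, a continuous function of $t$. If (c) failed, then $q_n(t)<1/2$ eventually for each rational $t$, and $q_n(t)>1/2$ eventually for each irrational $t$. The irrationals in $[0,1]$ would be the union over $N$ of the closed sets $\bigcap_{n\ge N}\{q_n\ge1/2\}$. These sets contain no rationals, so they are nowhere dense. This contradicts Baire's theorem. ∎

We next find when a fixed prior can achieve radius zero. Write $\Pi_n^{\beta}$ for the tempered posterior, in which the likelihood is raised to a deterministic power $\beta_n>0$.

**Theorem 2.** *Let $\mathcal G$ be a bounded model.*

*(i) Suppose $\mathcal G$ is compact. For every model $\mathcal F\subseteq\mathcal G$, every prior with support $\mathcal F$ and every truth, $\mathcal F_1$ is non-empty and $\Pi_n\{f:H(\mathcal F_1,f)>\epsilon\}\to0$ almost surely for all $\epsilon>0$.*

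*(ii) Suppose $\mathcal G$ is not compact. Let $p$ be a density with bounded logarithm, and let $\eta>0$. There is a model $\mathcal F=\{g_1,g_2,\dots\}\subseteq\mathcal G$ with $\inf_{k\ne l}H(g_k,g_l)>0$ and the following property. For every prior with support $\mathcal F$ there is a truth with*
$$\|f_0-p\|_\infty\le\eta,\qquad\mathcal F_1=\{g_1\},\qquad\Pi_n\{g_1\}\to0\ \text{in probability}.$$
*The same holds for $\Pi^\beta_n$ whenever $\beta_n\sqrt n\to\infty$, with $f_0$ depending also on $(\beta_n)$.*

**Proof.** Part (i) is the argument of DW, which is valid under compactness. Continuity gives (2.2) and $\mathcal F_1\neq\emptyset$, and finite coverings give (2.3). The sets $\{f\in\mathcal F:d_\alpha(f_0,f)\le\delta_1+\alpha\}$ are compact by (2.1), and they decrease to $\mathcal F_1$ as $\alpha\downarrow0$. So one of them lies within $\epsilon$ of $\mathcal F_1$, and Lemma 1 applies.

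For (ii), we may assume that $p\ge2\eta$. Since $\mathcal G$ is complete and not compact, it contains a sequence $(g_k)$ whose mutual distances are bounded away from zero. Along a subsequence, $\log g_k$ converges weakly to some $v$. The functions $\xi_k=\log g_k-v$ tend weakly to zero, and their norms are eventually bounded away from zero. A further subsequence therefore satisfies (2.4), with all $\gamma_k$ equal to some $\gamma>0$. Let $\mathcal F$ be this subsequence, and take $p^z$ from Lemma 3. If $z_1=0$ and $z_k>0$ for $k\ge2$, then $\mathcal F_1=\{g_1\}$ under $p^z$, because
$$D(p^z,g_k)-D(p^z,g_1)=\kappa_kz_k .$$

Consider the centered log-likelihood ratios
$$W_{n,k}=n^{-1/2}\sum_{i=1}^n\{(\xi_k-\xi_1)(X_i)-\langle p^z,\xi_k-\xi_1\rangle\}.$$
Under any $p^z$ their variances are at most $4M^2$. Since $p^z\ge\eta$, the variance of $W_{n,k}-W_{n,l}$ is at least $\eta\operatorname{Var}(\xi_k-\xi_l)\ge\eta\gamma$ for $k\ne l$.

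For a centered Gaussian vector of length $m$ with these two properties, the maximum has mean at least a universal constant times $(\eta\gamma\log m)^{1/2}$, by Sudakov's inequality. Its variance is at most $4M^2$, by the Gaussian Poincaré inequality; see Boucheron, Lugosi, and Massart (2013) for both. By Chebyshev's inequality, the probability that the maximum is at most one is bounded by some $\varepsilon_m$, where $\varepsilon_m\to0$ depends only on $M$ and $\eta\gamma$. It follows that
$$\limsup_n\ \sup_z\ \mathbb P_{p^z}\Big(\max_{m<k\le2m}W_{n,k}\le1\Big)\le\varepsilon_m. \tag{3.4}$$
Indeed, for any sequence $(z^n)$ the covariance matrices converge along subsequences, and the Lindeberg–Feller theorem applies along them because the summands are bounded.

Let $\omega_k=\Pi\{g_k\}>0$. The ordinary posterior is the case $\beta_n=1$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_m$, the supremum in (3.4) is at most $\varepsilon_m+1/m$ and
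$$\min_{m<k\le2m}(\omega_k/\omega_1)\,e^{\beta_n\sqrt n/2}\ge m .$$
These choices do not involve $z$. Now take $z_1=0$ and, for $k\ge2$, take $z_k\in(0,1]$ with $\kappa_kz_k\le1/(2\sqrt{n_k})$. Let $f_0=p^z$. If $n_m\le n<n_{m+1}$, $m<k\le2m$ and $W_{n,k}>1$, then
$$\sum_{i=1}^n\log\frac{g_k}{g_1}(X_i)=\sqrt n\,W_{n,k}-n\kappa_kz_k\ge\frac{\sqrt n}2 .$$
For such $n$ we therefore have $\Pi^\beta_n\{g_1\}\le1/m$ with probability at least $1-\varepsilon_m-1/m$. ∎

**Remark 1.** Tempering is a standard remedy for misspecification (Grünwald and van Ommen (2017)), and the threshold $n^{-1/2}$ in Theorem 2 is exact. Let $\mathcal F=\{g_k\}$ be any countable bounded model with prior weights $\omega_k>0$. Suppose $g_1\in\mathcal F_1$, and put $\Delta_k=D(f_0,g_k)-\delta_1$. Hoeffding's lemma gives
$$\mathbb E\,\Pi_n^\beta(\mathcal F\setminus\mathcal F_1)\le\omega_1^{-1}e^{2M^2n\beta_n^2}\sum_{k:\Delta_k>0}\omega_ke^{-n\beta_n\Delta_k}.$$
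This tends to zero if $n\beta_n\to\infty$ and $\beta_n=O(n^{-1/2})$.

General estimators therefore reach further than fixed priors. The next theorem says how far.

**Theorem 3.** *Let $\mathcal G$ be a bounded model.*

*(i) Suppose $\mathcal G$ is $\sigma$-compact. Every model $\mathcal F\subseteq\mathcal G$ has an estimator $\hat f_n\in\mathcal F$ such that $H(\mathcal F_1,\hat f_n)\to0$ almost surely, for every truth with $\mathcal F_1\neq\emptyset$.*

*(ii) Suppose $\mathcal G$ is not $\sigma$-compact. Let $p$ be a density with bounded logarithm, and let $\eta>0$. There are a model $\mathcal F\subseteq\mathcal G$, a number $\epsilon_0>0$, and densities $p_t$, $0\le t\le1$, with $\|p_t-p\|_\infty\le\eta$, such that each $p_t$ has a unique pseudo-true density and every procedure satisfies*
$$\sup_t\ \limsup_n\ \mathrm{err}_n(p_t,\epsilon_0)=1 .$$
*The map $t\mapsto p_t$ is infinitely differentiable into $L^\infty(\mu)$, and $t$ is the mean under $p_t$ of a fixed bounded function.*

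In (ii), then, the truth itself can be estimated at rate $n^{-1/2}$ in the supremum norm, while its pseudo-true density cannot be consistently estimated.

**Proof of (i).** Write $\mathcal F=\bigcup_mC_m$, where the $C_m$ are non-empty, compact and increasing. For $m\le l$, choose a finite set $N_{m,l}\subseteq C_m$ such that each $f\in C_m$ has some $g\in N_{m,l}$ with
$$\int\exp\{l^2|\log f-\log g|\}\le e .$$
This is possible by compactness and boundedness. For any truth, $E_0=\int f_0\log f_0\le\delta_1+M$ is finite. The entropy inequality $\int f_0h\le E_0+\log\int e^h$ then gives
$$\int f_0|\log f-\log g|\le(E_0+1)/l^2 .$$

By Hoeffding's inequality there are $n_1<n_2<\cdots$, not depending on $f_0$, with the following property. With probability at least $1-2^{-l}$, the average of $\log g$ over the first $n_l$ observations is within $l^{-2}$ of its mean for all $g\in\bigcup_{m\le l}N_{m,l}$. Let $\hat V_{m,l}$ be the largest of these averages over $N_{m,l}$, and set
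$$\hat m_l=\min\{m\le l:\hat V_{m,l}\ge\hat V_{l,l}-1/l\}.$$
For $n_l\le n<n_{l+1}$, let $\hat f_n$ be the first member of $N_{\hat m_l,l}$ that attains $\hat V_{\hat m_l,l}$.

Put $V_m=\max_{f\in C_m}\int f_0\log f$. By the Borel–Cantelli lemma, almost surely, for all large $l$,
$$\max_{m\le l}|\hat V_{m,l}-V_m|\le(E_0+2)/l^2 .$$
Let $m_0$ be the least $m$ for which $C_m$ meets $\mathcal F_1$. Then $V_m=V_{m_0}$ for $m\ge m_0$, and $V_m<V_{m_0}$ for $m<m_0$. Hence $\hat m_l=m_0$ eventually. Thus $\hat f_n\in C_{m_0}$ eventually, and $\int f_0\log\hat f_n\to V_{m_0}$. Every subsequence of $(\hat f_n)$ therefore has a limit point in $\mathcal F_1$. ∎

**Proof of (ii).** We may assume that $p\ge2\eta$. We use the notation of Lemma 2.

*Step 1: a reduction.* Remove from $U$ every relatively open set that is contained in a $\sigma$-compact subset of $U$. By separability, all that is removed lies in one $\sigma$-compact set $S\subseteq U$. The remainder $U'$ is thus closed and non-empty. If $O$ is open in $U$ and $O\cap U'$ lies in a compact set $C\subseteq U$, then $O\subseteq C\cup S$, so $O\cap U'=\emptyset$. Replacing $U$ by $U'$, we may assume that no non-empty open subset of $U$ has compact closure.

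Let $\rho$ metrize the weak topology of $K$. A closed $\rho$-ball contained in $U$ would be norm compact by Lemma 2, which has just been excluded. So $K\setminus U$ is dense in $K$. For $x>0$ the set $\{\psi<x\}$ is open, and it is dense because it contains $U$. Consequently
$$\{v\in K:0<\psi(v)<x\}\ \text{ is dense in $K$ for every }x>0. \tag{3.5}$$

*Step 2: a tree of weak limits.* Enumerate the finite sequences of positive integers as $s_0=\emptyset$, $s_1=(1)$, $s_2,\dots$, in such a way that each comes after its parent, the sequence obtained by deleting its last entry. Let $i^-$ be the index of the parent of $s_i$. We construct points $v_i\in K\setminus U$ with weakly open neighborhoods $O_i$, starting from any $v_0\in K\setminus U$ and $O_0=K$.

At stage $i\ge1$, put $\gamma_i=e^{-2M}\psi(v_{i^-})^2/8$. By (3.5) there are $w_n\to v_{i^-}$ weakly with
$$0<\psi(w_n)<\min\{2^{-i},\psi(v_{i^-})/2\}.$$
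The differences $w_n-v_{i^-}$ tend weakly to zero, and their squared norms are at least $2\gamma_i$ by Lemma 2. Take $v_i=w_n$ with $n$ so large that $v_i\in O_{i^-}$, $\rho(v_i,v_{i^-})\le2^{-i}$, and $\xi_i=v_i-v_{i^-}$ satisfies (2.4). Then choose $O_i\ni v_i$, of $\rho$-diameter at most $2^{-i}$, whose closure lies in $O_{i^-}\cap\{\psi<2^{-i}\}$.

For $\sigma\in\mathbb N^{\mathbb N}$, write $i\prec\sigma$ if $i\ge1$ and $s_i$ is an initial segment of $\sigma$. The closures of the $O_i$, $i\prec\sigma$, shrink to a point $u_\sigma$ with $\psi(u_\sigma)=0$. Thus $u_\sigma\in U$ and, in the weak sense,
$$u_\sigma=v_0+\sum_{i\prec\sigma}\xi_i. \tag{3.6}$$
Let $\mathcal F=\{e^{u_\sigma}:\sigma\in\mathbb N^{\mathbb N}\}$.

To see that $\mathcal F$ is closed, let $u_{\sigma^n}\to u\in U$. Pass to a subsequence along which every coordinate of $\sigma^n$ converges in $\mathbb N\cup\{\infty\}$. If the limit $\sigma$ has only finite coordinates, then $u$ lies in the closure of $O_i$ for every $i\prec\sigma$, and so $u=u_\sigma$. Otherwise, $\sigma^n$ eventually passes through a fixed node $s_l$ and then through a child $s_{i_n}$ of it, with $i_n\to\infty$. Then $\rho(u_{\sigma^n},v_l)\le2^{1-i_n}\to0$. This would give $u=v_l\notin U$, which is impossible.

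Apply Lemma 3 to $(\xi_i)$. By (3.6),
$$\langle\zeta_i,u_\sigma-v_0\rangle=1\{i\prec\sigma\},\qquad\langle p^z,u_\sigma-v_0\rangle=-\sum_{i\prec\sigma}\kappa_iz_i. \tag{3.7}$$
All nodes of length one have $\gamma_i=\gamma_1$. The first identity therefore gives $\|u_\sigma-u_{\sigma'}\|\ge\gamma_1/(8M)$ whenever $\sigma_1\ne\sigma_1'$. Hence there is an $\epsilon_0>0$ such that the classes $\mathcal F^{(j)}=\{e^{u_\sigma}:\sigma_1=j\}$ are at Hellinger distance greater than $\epsilon_0$ from one another.

*Step 3: the curve of truths.* Take $\varphi$ from Lemma 4(ii), and the corresponding $Z$ and $\pi$ from Lemma 4(i). Let $T_i$ be the closure of $\{\pi(\sigma):\sigma\in Z,\ i\prec\sigma\}$. Choose a smooth function $z_i:[0,1]\to[0,1]$ whose zero set is $T_i$, scaled so that its first $i$ derivatives are bounded by one. Since $\varphi\ge2$, the set $T_1$ is empty, and we take $z_1(t)=(1+t)/2$.

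Put $p_t=p^{z(t)}$. As $\kappa_i\|\zeta_i\|_\infty\le2^{-i}\eta$, the defining series can be differentiated term by term in $L^\infty$ to any order. Also, $t$ is the mean of $-1-2\xi_1/\kappa_1$ under $p_t$.

By (3.7), $\langle p_t,u_\sigma-v_0\rangle\le0$, with equality exactly when $t\in T_i$ for all $i\prec\sigma$. Equality holds for $\sigma=\pi^{-1}(t)$. Conversely, equality implies that every initial segment of $\sigma$ extends to a member of $Z$, so $\sigma\in Z$ because $Z$ is closed. By continuity of $\pi$, the sets $T_i$, $i\prec\sigma$, then shrink to $\pi(\sigma)$, and $t=\pi(\sigma)$. Thus $p_t$ has exactly one pseudo-true density, and it belongs to $\mathcal F^{(\varphi(t))}$.

For any procedure, the functions $q_{n,j}(t)=\mathbb E_{p_t}Q_n(\mathcal F^{(j)})$ are continuous and sum to one. Since $\mathrm{err}_n(p_t,\epsilon_0)\ge1-q_{n,\varphi(t)}(t)$, Lemma 4(ii) completes the proof. ∎

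In the model of Theorem 2(ii), a prior that omits some $g_k$ is inconsistent at $f_0=g_k$. Theorems 2 and 3 therefore give the two characterizations.

**Corollary 1.** *Let $\mathcal G$ be a bounded model. Every model $\mathcal F\subseteq\mathcal G$ carries a prior with a consistent posterior if and only if $\mathcal G$ is compact. Every model $\mathcal F\subseteq\mathcal G$ admits a consistent procedure if and only if $\mathcal G$ is $\sigma$-compact.*

## 4. Examples

### 4.1. One biased coin at an unknown position

Let $R_1,R_2,\dots$ be the Rademacher functions on $[0,1]$, and take
$$g_k=1+\tfrac35R_k,\qquad\Pi\{g_k\}=2^{-k},\qquad f_0=1-\sum_{k\ge2}2^{-k}R_k .$$
We have $H^2(g_k,g_l)=1/5$ for $k\ne l$, so the model is closed. The radii in condition (3.10) of DW are below $1/4$. Balls of those radii about the $g_k$ contain one member of the model each, so their condition holds as stated. Since $\log g_k=\log(4/5)+R_k\log2$,
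$$D(f_0,g_k)=D(f_0,g_1)+2^{-k}\log2,\qquad k\ge2 .$$
Thus $\mathcal F_1=\{g_1\}$, this density has prior mass $1/2$, and all hypotheses of their Corollary 1 hold. Nevertheless, $\Pi_n\{g_1\}\to0$ almost surely.

To prove this, put $S_{n,k}=\sum_{i\le n}R_k(X_i)$, so that $\Pi_n\{g_k\}\propto2^{S_{n,k}-k}$. Let $l=\lceil n^{1/4}\rceil$. The joint law of the signs $R_k(X_i)$, $k>l$, $i\le n$, is within $n2^{-l}$ in total variation of the law of independent fair signs. By the standard moderate deviation estimate, a sum of $n$ fair signs exceeds $\frac12(n\log n)^{1/2}$ with probability $n^{-1/8+o(1)}$. Hence
$$\mathbb P\Big(\max_{l<k\le2l}S_{n,k}\le\tfrac12(n\log n)^{1/2}\Big)\le n2^{-l}+\exp\{-n^{1/8+o(1)}\},$$
which is summable. The sign $R_1$ is fair under $f_0$, so $S_{n,1}=O\{(n\log\log n)^{1/2}\}$ almost surely. Therefore $\max_k(S_{n,k}-k)-S_{n,1}\to\infty$ almost surely, which proves the claim.

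The example locates the gap in the proof of DW. They pass from Kuratowski to Hausdorff convergence of the sets $\{f:d_\alpha(f_0,f)\le\delta_1+\alpha\}$ on the ground that $H$ is bounded, but boundedness of the metric is not enough. Here each of these sets contains all but finitely many $g_k$, although their intersection is $\{g_1\}$.

### 4.2. Infinite-dimensional exponential family

On $[0,1]$, let $\mathcal G$ consist of the densities
$$f_\theta(x)\propto\exp\Big\{\sum_{j\ge2}\theta_j\sqrt2\cos(j\pi x)\Big\},\qquad\sum_j|\theta_j|\le1 .$$
These belong to the Hellinger support of the Gaussian series prior in Section 4.2 of DW. Their logarithms are uniformly bounded, and $H$ is equivalent on $\mathcal G$ to the $\ell^2$ distance between coefficients. The parameter set is complete in that distance, so $\mathcal G$ is a bounded model.

Every neighborhood of a parameter $\theta$ contains the separated sequence $(1-s)\theta+se_j$, $j\ge2$, for some small $s>0$. Compact subsets are therefore nowhere dense, and $\mathcal G$ is not $\sigma$-compact by Baire's theorem. Theorem 3 gives a closed submodel on which no procedure is consistent, even along a smooth curve of truths as close to the uniform density as we please.

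## 5. Discussion

In a bounded model, a suitable prior is consistent at every truth that belongs to the model, whatever its topology. Under misspecification, prior conditions still control the fit through Lemma 1. In our counterexamples $\log(f/f_0)$ is uniformly bounded, so $d_\alpha\to D$ uniformly, and priors satisfying (2.2) and (2.3) do lead to nearly minimal divergence. What they cannot control, beyond the radius $r(\delta_1)$, is the position of the posterior relative to the exact minimizer.

Three restrictions should be kept in mind. The radius in Theorem 1 is sharp in the worst case over models, for procedures with values in the model. The two characterizations assume bounded log-densities and concern all closed submodels at once; an individual non-compact model can behave well for geometric reasons, such as convexity. Finally, the lower bounds show that unfavorable truths exist, and we make no claim that they are typical.

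## Appendix

**Proof of Lemma 1.** We recall the argument of DW, since our covering sets need not be balls. Choose $\epsilon$ with $\epsilon^{2\alpha}\le\alpha\eta/2$, and partition $\{f\in\mathcal F:d_\alpha(f_0,f)>\delta_1+\eta\}$ into sets $A_j\subseteq B_j$. By convexity of $H^2$, any mixture $g$ of members of $A_j$ is within $\epsilon$ of each member. So (2.1) gives $\int f_0^{1-\alpha}g^\alpha\le e^{-\alpha(\delta_1+\eta/2)}$.

Let $L_{n,j}=\int_{A_j}\prod_{i\le n}(f/f_0)(X_i)\,\Pi(df)$. The ratio $L_{n+1,j}/L_{n,j}$ equals $(g/f_0)(X_{n+1})$ for such a mixture $g$, determined by the past. Successive conditioning gives
$$\mathbb E\Big(\sum_jL_{n,j}\Big)^\alpha\le\sum_j\mathbb EL_{n,j}^\alpha\le e^{-n\alpha(\delta_1+\eta/2)}\sum_j\Pi(B_j)^\alpha .$$
By Markov's inequality and the Borel–Cantelli lemma, $\sum_jL_{n,j}\le e^{-n(\delta_1+\eta/4)}$ eventually, almost surely. By (2.2), the strong law and Fatou's lemma, the corresponding integral over $\mathcal F$ is eventually at least $e^{-n(\delta_1+\eta/8)}$. ∎

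**Proof of Lemma 2.** Members of $K$ are bounded by $M$, which gives the Lipschitz bound. For $v,w\in K$, Taylor's formula yields
$$\psi(v)-\psi(w)-\langle e^v,w-v\rangle\ge\tfrac12e^{-M}\|w-v\|^2 .$$
If $w_n\to v$ weakly, the inner product tends to zero, and so $\limsup\psi(w_n)\le\psi(v)$. Taking $w_n\in U$ shows that $\psi(v)\ge0$, and that $\|w_n-v\|\to0$ when $\psi(v)=0$. Since $U$ is norm closed, the remaining assertions follow. ∎

**Proof of Lemma 3.** Put $T_{jl}=\operatorname{Cov}(\xi_j,\xi_l)/\operatorname{Var}(\xi_j)$ for $j\ne l$, and $T_{jj}=0$. By (2.4), $\sum_j|T_{jl}|\le1/2$ for every $l$. So $I+T$ has an inverse of norm at most two on $\ell^1$. For fixed $i$, let
$$c=(I+T)^{-1}e_i/\operatorname{Var}(\xi_i),\qquad\zeta_i=\sum_lc_l\Big(\xi_l-\int\xi_l\Big).$$
Then $\int\zeta_i=0$ and $\|\zeta_i\|_\infty\le4M\|c\|_{\ell^1}\le8M/\gamma_i$. Moreover,
$$\langle\zeta_i,\xi_j\rangle=\operatorname{Var}(\xi_j)\{(I+T)c\}_j=1\{i=j\}.$$
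Finally, $\|p^z-p\|_\infty\le\sum_i2\kappa_i\cdot8M/\gamma_i=\eta$. Thus $p^z$ is positive with integral one, and $\langle p^z,\xi_i\rangle=-\kappa_iz_i$. ∎

**Proof of Lemma 4.** (i) By the Lusin–Souslin theorem, every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection (Kechris (1995, Theorem 13.7)). Apply this to each $\varphi^{-1}(j)$, prefix the resulting sequences by $j$, and take the union.

(ii) Identify the Cantor set in $[0,1]$, by a homeomorphism, with the space $Y_1$ of binary arrays having infinite rows numbered $2,3,\dots$. Let $\varphi(t)$ be the number of the first row of $t$ with infinitely many ones. Put $\varphi(t)=2$ if there is no such row, or if $t\notin Y_1$.

Suppose that $\liminf_nq_{n,\varphi(t)}(t)>x>0$ for all $t$, and define the closed sets
$$L_{j,N}=\{t\in Y_1:q_{n,j}(t)\ge x\text{ for all }n\ge N\}.$$
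We construct non-empty compact sets $Y_1\supseteq Y_2\supseteq\cdots$ such that $Y_j\subseteq L_{j,N_j}$ for some $N_j$, $j\geq 2$. Each $Y_j$ is obtained by fixing rows $2,\dots,j$, each with finitely many ones, and finitely many other entries.

Given $Y_{j-1}$, its points with infinitely many ones in row $j$ form a dense $G_\delta$ subset on which $\varphi=j$. That subset is covered by the sets $L_{j,N}$, $N\ge1$. By Baire's theorem, some $L_{j,N_j}$ contains a subset of $Y_{j-1}$ defined by fixing finitely many further entries. Setting the remaining entries of row $j$ to zero gives $Y_j$.

For $t\in Y_m$ and all large $n$, we now have $1\ge\sum_{j=2}^mq_{n,j}(t)\ge(m-1)x$. This is impossible for large $m$. ∎
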